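# On the Number of Data Segments Needed to Validate Angular Power Spectral Models in the Presence of Shot Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is determined how many time segments are needed to test a model for the angular power spectrum of the stochastic gravitational-wave background (SGWB) when neither the distribution nor the power of the noise is known. The segment maps are assumed only to be independent, to be unbiased, and to fall in each closed half-space containing the true map with probability at least $\tau$. Shot noise with Euclidean source counts, plus independent Gaussian detector noise, satisfies this condition with $\tau=1/3$. With $S\ge2$ segments, an upper limit of level $\alpha$ can be free of the noise bias, in the limit of many modes, if and only if $\alpha\ge(1-\tau)^S+S\tau(1-\tau)^{S-1}$. One more segment gives a finite-sample test of any model, whatever the number of multipoles and parameters. For $\tau\le1/3$ and every $S$, upper and lower bounds that match up to constants are derived for the smallest excess of predicted over true band power that a valid test can detect when the actual noise is white and Gaussian. At fixed observing time, of order $\log(1/\alpha)$ segments attain, up to a constant, the resolution available when that noise is known.

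## I. Introduction

Predictions for the anisotropy of the SGWB are compared with data through the angular power spectrum. For the background produced by compact binaries, the comparison is obstructed by temporal shot noise: only finitely many mergers occur during an observing run. The power of this noise is expected to exceed the signal by a large factor, and it diverges unless nearby sources are removed [3, 5].

Zhang et al. [1], building on [2], test spectral models without specifying the distribution of the estimated spectrum. They divide the run into $S$ segments, estimate one spectrum per segment, subtract a noise bias known from the Fisher matrices, and calibrate their test by a large-sample limit. Shot noise is not included. Its bias can be removed by correlating different segments [4, 5], but this spends the segments on a single estimate, and Ref. [1] leaves open how to reconcile the two uses. The error bars of [5] and the recent likelihood analysis of [6] rest on Gaussian approximations.

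Here, the question is answered under one weak condition on the independent, unbiased segment maps: every projection of the noise is nonnegative with probability at least $\tau$. No variance needs to exist. The largest cross-spectrum between two segments is then an upper limit on the true spectrum, with error probability at most

$$\beta_1=(1-\tau)^S+S\tau(1-\tau)^{S-1}.\tag{1}$$

We prove that this number cannot be lowered by any procedure that removes the noise bias. For $\tau=1/3$, a bias-free 95% upper limit therefore needs exactly 13 segments, and 14 suffice to test an arbitrary model. For $\tau\le 1/3$, we also find the best resolution under white Gaussian noise for every $S$, up to constants. Under our assumption, both too few and too many segments are costly.

Several ingredients have precedents. Confidence intervals formed from ranges or order statistics of subsample estimates go back to Hartigan [7] and were developed in [8, 9]. Ref. [8] also treats the square of a scalar mean. The intervals of [8, 9] use independent estimates, and applied to disjoint pairs of segments they require 52 segments where we need 13. Devroye et al. [10] use a scalar version of our noise condition to estimate a mean from of order $\log(1/\alpha)$ blocks. Joly and Lugosi [11] use products across blocks for point estimation under moment conditions, and Kim and Ramdas [12] linearize a quadratic statistic by conditioning on one factor. Our lower bounds use the mixture method of [13, 14] and the device of Bahadur and Savage [15]. To our knowledge, the threshold in Eq. (1), its extension to arbitrary models, and the dependence of the resolution on $S$ are new.

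Sec. II sets out the noise model. Sec. III constructs the tests and describes the lower bounds, and Sec. IV draws the consequences for an SGWB search. The appendices contain the result on shot noise and the formal statements and proofs of the two optimality theorems.

## II. Segmented Sky Maps and Shot Noise in the SGWB

Write the spherical harmonic coefficients of a map, in real coordinates, as a vector in $V=V_1\oplus\dots\oplus V_d$. Each *band* $V_j$ contains $D_j$ modes. A band may be one multipole in one frequency bin, with $D_j=2\ell+1$, or a union of these. As in [1], the true map $a\in V$ is deterministic. The segment maps, the cross-spectrum of two maps, and the true spectrum are

$$X_s=a+n_s\quad(s=1,\dots,S),\qquad C_j(x,y)=\frac{x_j^Ty_j}{D_j},\qquad \mathbf A=\mathbf C(a,a).\tag{2}$$

The Euclidean norm on $V$ is denoted by $|\cdot|$.

Fix $0<\tau\le1/2$. Call a distribution on $V$ *balanced about* $z$ if

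$$\mathbb P\{u^T(X-z)\ge0\}\ge\tau\qquad\text{for all }u\in V,\tag{3}$$

that is, if $z$ has Tukey depth at least $\tau$ [16]. Our standing assumption is that the $X_s$ are independent, have mean $a$, and are balanced about $a$. Their distributions may differ, and the bands may be dependent in any way. Some restriction beyond unbiasedness is unavoidable [15].

Condition (3) holds with $\tau=1/2$ for Gaussian noise of any covariance. It also covers an idealized model of shot noise. For sources spread through Euclidean space, the number with flux above $y$ is proportional to $y^{-3/2}$, and the fluctuations are skewed and have infinite variance. Appendix A shows that their sum with independent Gaussian noise satisfies Eq. (3) with $\tau=1/3$, for any sky distribution of the sources and any linear map-making.

A model is a Borel set $\mathcal M\subset\mathbb R^d$ of spectra, such as $\{\mathbf A(\theta)\}$. A possibly randomized test $\phi:V^S\to[0,1]$ has *level* $\alpha$ if $\mathbb E\phi\le\alpha$ whenever the standing assumption holds and $\mathbf A\in\mathcal M$. An upper limit $U$ for $A_j$ has level $\alpha$ if $\mathbb P(U<A_j)\le\alpha$ whenever the standing assumption holds. Levels will be expressed through

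$$\beta_k(S)=\sum_{i=0}^k\binom Si\tau^i(1-\tau)^{S-i},\tag{4}$$

abbreviated to $\beta_k$, with $\beta_{-1}=0$.

Sensitivity will be measured under *white Gaussian noise*, for which all coordinates of all $n_s$ are independent Gaussians, with variance $W_j>0$ in band $j$. When one band is under discussion, we write $A,D,W$ for $A_j,D_j,W_j$. The auto-spectrum $C_j(X_s,X_s)$ then has mean $A+W$. An upper limit is *bias-free* if, under this noise, it converges in probability to $A$ as $D\to\infty$ with $S,A,W$ fixed.

## III. Statistical Methods

We seek tests that have level $\alpha$ at finite $S$ and can resolve differences much smaller than $W$.

The auto-spectra alone cannot serve this purpose. Suppose that all $D_j\ge2$, and that the observed auto-spectra dominate, band by band, the spectrum of some map $z$ allowed by the model. They are reproduced exactly by the maps $z\pm m_s$, with fair signs and suitable $m_s$ orthogonal to $z$ in each band. A test that sees only the auto-spectra therefore rejects such data with probability at most $\alpha$, however large $S$ is.

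### A. Finite-sample upper limits from cross-spectra

Let $K$ be a set of $k\ge2$ segments. Let $I$ consist of its first $\lfloor k/2\rfloor$ elements and $J$ of the others, and let a bar denote an average. Define

$$\hat{\mathbf C}_K=\mathbf C(\bar X_I,\bar X_J)=\mathbf A+\mathbf C(\bar n_I,a)+\mathbf C(\bar X_I,\bar n_J).\tag{5}$$

The first error term is linear in the noise of $I$. Given $\bar X_I$, the second is linear in the noise of $J$.

Fix $w\in\mathbb R^d$ and inspect the segments in order. At first, call segment $s$ a success if $w^T\mathbf C(n_s,a)\ge0$. Once $\lfloor k/2\rfloor$ successes have occurred, let $I$ be the set of them. From then on, call $s$ a success if $w^T\mathbf C(\bar X_I,n_s)\ge0$.

By Eq. (3), each segment is a success with conditional probability $p_s\ge\tau$, given the earlier ones. Retaining each success with probability $\tau/p_s$ produces independent Bernoulli($\tau$) trials. Hence there are fewer than $k$ successes with probability at most $\beta_{k-1}$. Otherwise, let $K$ be the first $k$ successes. Both error terms in Eq. (5) then have a nonnegative inner product with $w$, and so

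$$\mathbb P\Big(\max_{|K|=k}w^T\hat{\mathbf C}_K<w^T\mathbf A\Big)\le\beta_{k-1}.\tag{6}$$

It follows that, for band $j$ and every $1\le k\le S$, the statistic

$$U_k=\max_{|K|=k}\hat C_{K,j}\quad(k\ge2),\qquad U_1=\max_sC_j(X_s,X_s)\tag{7}$$

is an upper limit of level $\beta_{k-1}$. The case $k=1$ holds because $a_j^Tn_{s,j}\ge0$ implies $C_j(X_s,X_s)\ge A$. For $k\ge 2$, reversing $w$ gives lower limits of the same level.

The limit $U_2$ is simply the largest cross-spectrum between two segments. Under white Gaussian noise, each of these has mean $A$ and variance $(W^2+2AW)/D$, so $U_2$ is bias-free.

### B. Distribution-free testing of a spectral model

Applying Eq. (7) to every band would multiply the error bound by $d$. This factor can be avoided by letting a few segments choose the direction $w$.

Let $\|\cdot\|$ be any fixed norm on $\mathbb R^d$, for example one built from the Fisher matrices. For $k\ge2$ and $S\ge2k$, set

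$$\tilde{\mathbf A}=\hat{\mathbf C}_{\{1,\dots,k\}},\qquad R_k=\max_{|K|=k}\|\hat{\mathbf C}_K-\tilde{\mathbf A}\|.$$

Condition on the first $k$ segments. Choose $w$ of dual norm at most one such that $w^T(\mathbf A-\tilde{\mathbf A})=\|\mathbf A-\tilde{\mathbf A}\|$. If $w^T\hat{\mathbf C}_K\ge w^T\mathbf A$ for some $K$, then $\|\mathbf A-\tilde{\mathbf A}\|\le w^T(\hat{\mathbf C}_K-\tilde{\mathbf A})\le R_k$. Applying Eq. (6) to the other $S-k$ segments gives

$$\mathbb P\big(\|\mathbf A-\tilde{\mathbf A}\|>R_k\,\big|\,X_1,\dots,X_k\big)\le\beta_{k-1}(S-k).\tag{8}$$

For $k=2$, one of the two segments spent in this way can be recovered. The same choice of a dual vector shows that, for fixed $x\in\mathbb R^d$ and a fixed linear map $M$,

$$\mathbb P\big(\|x+Mn_s\|\ge\|x\|\big)\ge\tau.\tag{9}$$

Put $y_i=\mathbf C(X_i,a)$ for $i=1,2$, and let $\mathcal G$ be the event $\|y_2-y_1\|\ge\|\mathbf A-y_1\|$. Since $y_2=\mathbf A+\mathbf C(n_2,a)$, Eq. (9), applied given $X_1$, shows that $\mathbb P(\mathcal G)\ge\tau$. On $\mathcal G$,

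$$\|\mathbf A-\tilde{\mathbf A}\|\le\|y_2-y_1\|+\|y_1-\tilde{\mathbf A}\|\le3\max_{i=1,2}\|y_i-\tilde{\mathbf A}\|.$$

Let $i$ attain this maximum, and note that $\mathbf C(X_i,X_s)=y_i+\mathbf C(X_i,n_s)$. Given $X_1$ and $X_2$, each $s>2$ independently satisfies $\|\mathbf C(X_i,X_s)-\tilde{\mathbf A}\|\ge\|y_i-\tilde{\mathbf A}\|$ with probability at least $\tau$. Thus the conditional probability that $\|\mathbf A-\tilde{\mathbf A}\|>3R_2$ is at most $\beta_0(S-2)$ on $\mathcal G$. Off $\mathcal G$ it is at most $\beta_1(S-2)$, by Eq. (8). Consequently,

$$\mathbb P\big(\|\mathbf A-\tilde{\mathbf A}\|>3R_2\big)\le\tau\beta_0(S-2)+(1-\tau)\beta_1(S-2)=\beta_1(S-1).\tag{10}$$

The test that rejects when $\inf_\theta\|\mathbf A(\theta)-\tilde{\mathbf A}\|>3R_2$ therefore has level $\beta_1(S-1)$. For general $k$, with radius $R_k$, the level is $\beta_{k-1}(S-k)$. Neither level depends on the number of bands or on the model, which need not be smooth or identifiable.

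The sensitivity of these tests is set by the accuracy of the cross-spectra. If every $\hat{\mathbf C}_K$ is within $\eta$ of $\mathbf A$, both tests reject every model at distance greater than $7\eta$ from $\mathbf A$.

### C. Limits on any distribution-free procedure

#### 1. The threshold for removing the noise bias

Suppose that the maps are independent draws from any distribution with a finite mean, and let $X_0$ be one further draw. Theorem 1 in Appendix B shows that every level-$\alpha$ test of every model obeys

$$\mathbb E\phi\le\frac{\alpha}{\beta_1}+\mathbb P\{\mathbf C(X_0,X_0)\notin\mathcal M\}.\tag{11}$$

When $\alpha<\beta_1$, a model that contains the noise-biased spectrum thus cannot be rejected reliably. The reason is that the data cannot exclude that one of the segments was noiseless.

The bound is attained. Consider the model $\{A_j\ge x\}$, with $A<x<A+W$, under white Gaussian noise and with $S\ge2$. The largest rejection probability among level-$\alpha$ tests converges to $\min(1,\alpha/\beta_1)$ as $D\to\infty$. Hence a bias-free upper limit exists if and only if $\alpha\ge\beta_1$. Below this level, no fixed fraction of the bias can be removed with probability tending to one.

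#### 2. Resolution for any number of segments

Now let $\tau\le1/3$. Consider a fully specified model that exceeds the true spectrum by $\Delta$ in one band and is correct in the others. Define

$$\rho(m,\lambda)=\frac Wm\left(\sqrt{\frac\lambda D}+\frac\lambda D\right)+\sqrt{\frac{AW\lambda}{mD}}.\tag{12}$$

This is the usual resolution of a $\chi^2$ test of level $e^{-\lambda}$ based on $m$ segments with known Gaussian noise. With $L=\log(eS/k)$, set

$$r_0=\infty,\qquad r_1=W+\rho(1,L),\qquad r_k=\rho(k,kL)\quad(k\ge2).\tag{13}$$

Given $S$ and $\alpha$, let $k$ be the integer with $\beta_{k-1}\le\alpha<\beta_k$. Theorem 2 in Appendix C shows that $r_k$ is the best resolution under white Gaussian noise. More precisely, for any $0<\delta<1$, there are constants $c_0,c_1>0$, depending only on $\tau$ and $\delta$, with the following properties.

- If $\Delta>c_1r_k$, then $U_k$ excludes the model with probability at least $1-\delta$.
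- If $\Delta\le c_0r_k$, then every level-$\alpha$ test rejects it with probability at most $\alpha+\delta$ when $k\ge2$, and at most $\alpha/\beta_k+\delta$ when $k\le1$.

For $k\ge2$, the $S$ segments are therefore worth $k$ segments with known Gaussian noise, with a trials factor of about $\binom Sk$. The step from $k=1$ to $k=2$ is abrupt. For $A\le W$ and $D\ge\log(eS)$, one additional segment improves the resolution by a factor of order $\sqrt{D/\log S}$.

The test based on Eq. (8) has the same resolution in all bands at once, provided that $k\ge4$ and $d$ is not too large. Run it with $k'=\lfloor k/2\rfloor$. Its level is at most $\beta_{k'-1}(S-k')\le\beta_{2k'-1}(S)\le\alpha$, and $r_{k'}$ is of order $r_k$. If $\log d\le k'\log(eS/k')$, Theorem 2 bounds the quantity $\eta$ of Sec. III B by $c_1$, with probability at least $1-\delta$, in the maximum norm that measures each band in units of its own $r_{k'}$.

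## IV. Choosing the Segments in an SGWB Search

For $\tau=1/3$, Eq. (1) becomes $\beta_1=(1+S/2)(2/3)^S$. Table I lists the resulting numbers of segments. Its last column refers to the method of [8] applied to cross-spectra of disjoint pairs. A single pair bounds $A$ from above with probability at least $\tau^2=1/9$, and Theorem 1 with $S=2$ shows that this guarantee cannot be improved.

**Table I.** Numbers of segments for $\tau=1/3$. The first two counts are necessary and sufficient. The third is sufficient, and within one of the minimum for a test that removes the bias.

| $\alpha$ | Finite upper limit | Bias-free upper limit | Test of any model, Eq. (10) | Disjoint pairs |
|---|---|---|---|---|
| $0.05$ | 8 | 13 | 14 | 52 |
| $0.01$ | 12 | 17 | 18 | 80 |
| $1.35\times10^{-3}$ ($3\sigma$) | 17 | 23 | 24 | 114 |
| $2.87\times10^{-7}$ ($5\sigma$) | 38 | 45 | 46 | 256 |

The analysis of [1] uses $S=15$ segments and $d=64$ bands. With this design, Eq. (10) tests any model at level $0.028$ without knowledge of the shot noise. No bias-free upper limit has a level below $\beta_1(15)\approx0.0194$. The smaller p-values reported in [1] do not conflict with this bound, since they were computed with a known noise bias and no shot noise.

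Next, fix the observing time, so that $W=SW_T$, where $W_T$ is the noise power of the full-run map. Let $\tau\le1/3$ and $\alpha\le1/e$, and write

$$G(\lambda)=\rho(S,\lambda)=W_T\left(\sqrt{\frac\lambda D}+\frac\lambda D\right)+\sqrt{\frac{AW_T\lambda}{D}},\tag{14}$$

which does not depend on $S$. If $S\ge8\tau^{-1}\log(1/\alpha)$, the Chernoff bound $\beta_{\lfloor\tau S/2\rfloor}\le e^{-\tau S/8}$ gives $k>\tau S/2$. Then $L$ is bounded, and the best resolution is of order $G(S)$. By statement 3 of Theorem 2, even an analyst who knows the Gaussian noise distribution cannot improve on the order $G(\log(1/\alpha))$.

This gives the balance sought in [1]. With $S=\lceil8\tau^{-1}\log(1/\alpha)\rceil$, ignorance of the noise distribution and of its power costs only a constant factor. With more segments, the resolution deteriorates at least as fast as $\sqrt S$, up to constants, for every procedure that relies only on the standing assumption. Short segments should therefore be merged whenever Eq. (3) can be granted for the merged maps, as it can in the model of Appendix A.

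## V. Summary and Discussion

The same segments can be used both to remove the shot-noise bias and to calibrate a distribution-free test. Under the standing assumption, removing the bias requires two successes in the scan of Sec. III A, and the probability of having fewer is exactly the smallest attainable level. Testing an arbitrary model costs at most one more segment.

The lower bounds concern procedures that are valid for all noise satisfying the standing assumption, so a correct parametric model of the shot noise could do better. The value $\tau=1/3$ is derived for exactly Euclidean counts and should be reassessed when cosmological evolution or the removal of resolved events matters. The resolution in Eq. (13) is established for models that overpredict the power, under white Gaussian noise, and only up to constants. Sharp constants, and the optimal combination of small discrepancies spread over many bands, remain open.

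## Appendix A: The depth of shot noise

Let an event of flux $y$ add $y\psi$ to the map, where $\psi\in V$ encodes its position, its spectrum, and the detector response. Suppose that the events form a Poisson process with intensity $y^{-5/2}dy\,\mu(d\psi)$, where $\int|\psi|^{3/2}d\mu<\infty$. Their compensated sum $Y$ has mean zero and

$$\log\mathbb Ee^{iu^TY}=\iint\big(e^{iyu^T\psi}-1-iyu^T\psi\big)\,y^{-5/2}dy\,\mu(d\psi).\tag{A1}$$

This is a stable law of index $3/2$, as in Holtsmark's problem [17] and in the total power of the nanohertz background [18]. For such a law alone, the bound below is classical [19]. We check that it survives the addition of detector noise.

**Proposition 1.** *If $Y$ satisfies Eq. (A1) and $g$ is an independent centered Gaussian vector of any covariance, then $Y+g$ is balanced about $0$ with $\tau=1/3$.*

*Proof.* Put $Z=u^T(Y+g)$. For real $p$,

$$\int_0^\infty(e^{iyp}-1-iyp)\,y^{-5/2}dy=-\frac{\Gamma(-3/2)}{\sqrt2}\,|p|^{3/2}(1+i\operatorname{sgn}p),$$

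and $\Gamma(-3/2)>0$. Hence, for $t>0$,

$$\mathbb Ee^{itZ}=\exp\{-c(1+ib)t^{3/2}-\sigma^2t^2/2\},\qquad c\ge0,\quad|b|\le1.$$

If $c=0$, then $Z$ is symmetric. Otherwise $Z$ is continuous, and the inversion formula $\mathbb P(Z\ge0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\mathbb Ee^{itZ}\,dt/t$ of [20] applies. Substituting $x=ct^{3/2}$ gives, for some $\kappa\ge0$,

$$\mathbb P(Z\ge0)=\frac12-\frac2{3\pi}\int_0^\infty e^{-x-\kappa x^{4/3}}\,\frac{\sin bx}{x}\,dx.$$

The exponential is the characteristic function of $\xi_1+\xi_2$, where $\xi_1$ is standard Cauchy and $\xi_2$ is an independent symmetric stable variable of index $4/3$. A second use of the inversion formula yields

$$\mathbb P(Z\ge0)=\tfrac12-\tfrac13\operatorname{sgn}(b)\,\mathbb P(|\xi_1+\xi_2|\le|b|).$$

The Cauchy density is symmetric and unimodal, so the last probability is at most $\mathbb P(|\xi_1|\le1)=1/2$. ∎

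## Appendix B: The threshold for removing the noise bias

**Theorem 1.** *Let $0<\tau\le1/2$ and $S\ge2$.*

1. *If $X_0,\dots,X_S$ are independent with a common distribution $P$ having a finite mean, then every level-$\alpha$ test of a model $\mathcal M$ satisfies Eq. (11).*
2. *Under white Gaussian noise, let $D\to\infty$ with $S,A,W$ fixed, and let $A<x<A+W$. The supremum of $\mathbb E\phi$ over level-$\alpha$ tests of $\{A_j\ge x\}$ converges to $\min(1,\alpha/\beta_1)$.*

The proof uses a lemma which shows that the unbiasedness of the maps gives a test no additional help.

**Lemma 1.** *Let $\phi$ be a level-$\alpha$ test of $\mathcal M$, and let $\mathbf C(z,z)\in\mathcal M$. If $Q$ is balanced about $z$ and has a finite mean, not necessarily equal to $z$, then $\int\phi\,dQ^{\otimes S}\le\alpha$.*

*Proof.* Let $z+m$ be the mean of $Q$. For $0<\eta<1$, put

$$Q_\eta=(1-\eta)Q+\tfrac\eta2\,\delta_z+\tfrac\eta2\,\delta_{z-2(1-\eta)m/\eta},$$

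where $\delta_z$ is the point mass at $z$. This distribution has mean $z$. It gives every closed half-space containing $z$ a mass of at least $(1-\eta)\tau+\eta/2\ge\tau$. Therefore $\int\phi\,dQ^{\otimes S}\le\int\phi\,dQ_\eta^{\otimes S}+S\eta\le\alpha+S\eta$. Let $\eta\to0$. ∎

*Proof of Theorem 1.*

**Proof of statement 1.** Let $B_1,\dots,B_S$ be independent Bernoulli($\tau$) variables, independent of the maps. Set $Y_s=X_0$ if $B_s=1$, and $Y_s=X_s$ otherwise. Given $X_0=z$, the $Y_s$ are independent with distribution $(1-\tau)P+\tau\delta_z$, which is balanced about $z$. By Lemma 1,

$$\mathbb E\big[\phi(Y)\,\mathbf 1\{\mathbf C(X_0,X_0)\in\mathcal M\}\big]\le\alpha.$$

The event $\sum_sB_s\le1$ has probability $\beta_1$. Given this event, $Y$ has distribution $P^{\otimes S}$ and $X_0$ has distribution $P$. The left-hand side is thus at least

$$\beta_1\big(\mathbb E\phi(X_1,\dots,X_S)-\mathbb P\{\mathbf C(X_0,X_0)\notin\mathcal M\}\big).$$

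**Proof of statement 2.** Since $C_j(X_0,X_0)\to A+W>x$ in probability, statement 1 gives the upper bound. For the lower bound, reject with probability $\min(1,\alpha/\beta_1)$ when $U_2<x$. This test has level $\alpha$ by Eq. (6), and $U_2\to A<x$ in probability. ∎

## Appendix C: The resolution for any number of segments

Let $\mathcal M_\Delta$ be the model whose only element is the true spectrum with $\Delta\ge0$ added in band $j$. Recall that $L=\log(eS/k)$.

**Theorem 2.** *Let $0<\tau\le1/3$ and $0<\delta<1$. There are constants $c_0,c_1>0$, depending only on $\tau$ and $\delta$, for which the statements below hold for every $S$, every map $a$, and every band $j$.*

1. *Suppose that the $n_s$ are independent and $\mathbb E\exp(u^Tn_{s,j})\le\exp(W|u|^2/2)$ for all $u\in V_j$. For $1\le k\le S$, $U_k\le A+c_1r_k$ with probability at least $1-\delta$. If $k\ge2$, $\log d\le kL$, and the hypothesis holds in every band, then with probability at least $1-\delta$, $|\hat C_{K,j}-A_j|\le c_1r_k$ for all $K$ of size $k$ and all bands, each with its own $W$ and $r_k$.*
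2. *Let $0\le k\le S$, $\alpha\le\beta_k$, and $\Delta\le c_0r_k$. Under white Gaussian noise, every level-$\alpha$ test of $\mathcal M_\Delta$ has $\mathbb E\phi\le\alpha+\delta$ if $k\ge2$, and $\mathbb E\phi\le\alpha/\beta_k+\delta$ if $k\le1$.*
3. *Let $0<\alpha\le1/e$ and $\Delta\le c_0\rho(S,\log(1/\alpha))$. If a test of $\mathcal M_\Delta$ is required to have level $\alpha$ only under a given white Gaussian noise, then $\mathbb E\phi\le\sqrt\alpha+\delta$ under that noise.*

We first record a standard inequality. Call $Y\in\mathbb R^n$ sub-Gaussian with parameter $\sigma^2$ if $\mathbb Ee^{u^TY}\le e^{\sigma^2|u|^2/2}$ for all $u$. Averaging this bound over $u\sim\mathcal N(0,\theta I)$ gives

$$\mathbb Ee^{\theta|Y|^2/2}\le(1-\theta\sigma^2)^{-n/2},\qquad0\le\theta<\sigma^{-2}.\tag{C1}$$

The lower bounds need one more lemma. Let $\omega_0\in V_j$ be a unit vector with $a_j=|a_j|\omega_0$, and let $V'$ be its orthogonal complement in $V_j$. Write $x_\pm=\max(\pm x,0)$.

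**Lemma 2.** *Let $W=1$, $m\ge1$, $\lambda\ge1$, $0<\epsilon\le1$, and $0<\Delta\le\epsilon\rho(m,\lambda)/2$. There is a random $v\in V_j$ with $|a_j+v|^2=D(A+\Delta)$, of one of two forms:*

*(a) $v=h\omega_0$, where $h$ is a constant and $h^2\le\epsilon\lambda/m$;*

*(b) $v$ has independent, equally likely coordinates $\pm\sqrt\nu$ in an orthonormal basis of $V'$, and $(D-1)\nu^2\le2\epsilon^2\lambda/m^2$.*

*Moreover, if $g\sim\mathcal N(0,I)$ and $0<b\le12m$, then $\Lambda_b(g)=\mathbb E_v\exp(\sqrt b\,v^Tg-b|v|^2/2)$ satisfies*

$$\mathbb E(\log\Lambda_b)_-\le78\sqrt\epsilon\,\lambda.\tag{C2}$$

*Proof.* Suppose that $\Delta\le\epsilon[\lambda/(mD)+\sqrt{A\lambda/(mD)}]$. Let $h>0$ solve $h^2+2h|a_j|=D\Delta$. Since $|a_j|=\sqrt{DA}$ and $\epsilon\le\sqrt\epsilon$, we have $h^2\le\epsilon\lambda/m$, which is (a).

Otherwise, $\epsilon\lambda/(mD)<\Delta\le\epsilon\sqrt{\lambda/D}/m$. This forces $D>\lambda$, and so $D\ge2$. Taking $\nu=D\Delta/(D-1)$ gives $(D-1)\nu^2\le2D\Delta^2$, and (b) follows.

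The function $\Lambda_b$ is a likelihood ratio, and $H=-\mathbb E\log\Lambda_b$ is a relative entropy. In case (a), $H=bh^2/2\le6\epsilon\lambda$. In case (b),

$$\log\Lambda_b=\sum_{i=1}^{D-1}\big[\log\cosh(\sqrt{b\nu}\,g_i)-b\nu/2\big].$$

Because $(\log\cosh x)''\ge1-x^2$, we have $\log\cosh x\ge x^2/2-x^4/12$. Hence $H\le(D-1)b^2\nu^2/4\le72\epsilon\lambda$.

In both cases, Pinsker's inequality gives $\mathbb E(\log\Lambda_b)_+\le\mathbb E(\Lambda_b-1)_+\le\sqrt{H/2}$. Therefore $\mathbb E(\log\Lambda_b)_-\le H+\sqrt{H/2}\le78\sqrt\epsilon\,\lambda$. ∎

*Proof of Theorem 2.*

**Proof of statement 1.** Let $k\ge2$, fix $K$, and restrict all vectors to band $j$. The averages $\bar n_I$ and $\bar n_J$ are independent and sub-Gaussian with parameter $\sigma^2=3W/k$, and

$$D(\hat C_{K,j}-A)=a^T(\bar n_I+\bar n_J)+\bar n_I^T\bar n_J.$$

The first term exceeds $2\sigma\sqrt{DAt}$ in absolute value with probability at most $2e^{-t}$. For the second, conditioning on $\bar n_I$ and using Eq. (C1) gives

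$$\mathbb E\exp(\pm y\,\bar n_I^T\bar n_J/\sigma^2)\le(1-y^2)^{-D/2}\le e^{Dy^2},\qquad0\le y\le\tfrac12.$$

With $y=\min(1/2,\sqrt{t/D})$, Markov's inequality shows that $|\bar n_I^T\bar n_J|>2\sigma^2(\sqrt{Dt}+t)$ with probability at most $2e^{-t}$. Thus

$$\mathbb P\big(|\hat C_{K,j}-A|>6\rho(k,t)\big)\le4e^{-t}.$$

There are at most $e^{kL}$ sets $K$. Taking $t=2kL+\log(4/\delta)$ permits a union bound over these sets and over as many as $e^{kL}$ bands. Since $kL\ge1$, we have $\rho(k,t)\le(2+\log(4/\delta))r_k$.

For $k=1$, write $DC_j(X_s,X_s)=DA+2a^Tn_s+|n_s|^2$. Each of the bounds $a^Tn_s\le\sqrt{2DAWt}$ and $|n_s|^2\le W(2D+4t)$ fails with probability at most $e^{-t}$. The second follows from Eq. (C1) with $\theta=1/(2W)$. Take $t=L+\log(2/\delta)$ and a union bound over $s$.

**Proof of statement 2.** Rescaling the bands preserves the standing assumption, so we may suppose that the maps have distribution $P=\mathcal N(a,I)$. Unmarked expectations refer to $P^{\otimes S}$. We may also suppose that $\Delta>0$.

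Each step below constructs a random $v$, for which $a+v$ has the spectrum $\mathcal M_\Delta$, and a distribution $Q_v$ balanced about $a+v$. Lemma 1 then gives

$$\mathbb E_v\int\phi\,dQ_v^{\otimes S}\le\alpha.\tag{C3}$$

To check Eq. (3), fix a unit vector $u$, and write $t=u^Tv$ and $\mathcal H=\{x:u^T(x-a-v)\ge0\}$. Then $P(\mathcal H)=\Phi(-t)$, where $\Phi$ is the standard normal distribution function.

Put $\gamma=\tau/(1-\tau)$ and $L_0=\max\{3\log(3e/\gamma),\,2\log(2/\delta)\}$. Steps 1 and 2 show that, for a sufficiently small $\epsilon$ depending only on $\tau$ and $\delta$,

$$k\ge1\ \text{ and }\ \Delta\le\epsilon\rho(k,kL)/2\quad\Longrightarrow\quad\mathbb E\phi\le\alpha+\delta.\tag{C4}$$

In both steps, $v$ is given by Lemma 2 with $m=k$ and $\lambda=kL$.

*Step 1: $L\ge L_0$.* Here $S\ge3k$. Take

$$Q_v=(1-\tau)\mathcal N(a,I)+\tau\mathcal N(a+2v,I).$$

It is balanced, because $Q_v(\mathcal H)=(1-\tau)\Phi(-t)+\tau\Phi(t)\ge\tau$. The likelihood ratio of the mixture in Eq. (C3) with respect to $P^{\otimes S}$ is

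$$\Lambda=(1-\tau)^S\,\mathbb E_v\prod_{s=1}^S\big(1+\gamma e^{2v^Tn_s-2|v|^2}\big)\ge(1-\tau)^S\gamma^{3k}\sum_{|F|=3k}\Lambda_{12k}(g_F).$$

Here $F$ ranges over sets of segments, and $g_F=(3k)^{-1/2}\sum_{s\in F}n_s$ is standard normal. By the choice of $L_0$, and since $\gamma\le1$,

$$\binom S{3k}\gamma^{3k}\ge\Big(\frac{\gamma S}{3k}\Big)^{3k}\ge e^{2kL},\qquad\beta_k\le(1-\tau)^S\sum_{i=0}^k\binom Si\le(1-\tau)^Se^{kL}.$$

Let $Z$ be the average of $(\log\Lambda_{12k}(g_F))_-$ over $F$. The inequality of arithmetic and geometric means now gives $\Lambda\ge\beta_ke^{kL-Z}$. By Eq. (C2) and Markov's inequality, $\mathbb P(Z>kL/2)\le156\sqrt\epsilon$. Since $\mathbb E[\phi\Lambda]\le\alpha\le\beta_k$,

$$\mathbb E\phi\le e^{-kL/2}+156\sqrt\epsilon\le\delta,$$

provided that $156\sqrt\epsilon\le\delta/2$.

*Step 2: $L<L_0$.* In case (a), $h^2\le\epsilon L_0$. For small $\epsilon$ we have $\Phi(-h)\ge1/3\ge\tau$, so $P$ itself is balanced about $a+v$. Hence $\mathbb E\phi\le\alpha$.

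In case (b), take $Q_v=\frac12\mathcal N(a+3v,I)+\frac12\mathcal N(a-3v,I)$. Then $Q_v(\mathcal H)=\frac12\Phi(2t)+\frac12\Phi(-4t)$, which is at least $1/2$ for $t\le0$. For $t>0$, it is at least

$$\tfrac12-t\Phi'(2t)\ge\tfrac12-\tfrac12\Phi'(1)>\tfrac13.$$

Thus $Q_v$ is balanced. Let $v'$ be an independent copy of $v$, so that $v^Tv'$ is sub-Gaussian with parameter $(D-1)\nu^2$. Note that $S(D-1)\nu^2\le2\epsilon^2L_0e^{L_0}$. For small $\epsilon$, Eq. (C1) shows that the likelihood ratio $\Lambda$ of the mixture satisfies

$$\mathbb E\Lambda^2=\mathbb E_{v,v'}\cosh^S(9v^Tv')\le\mathbb E_{v,v'}e^{81S(v^Tv')^2/2}\le\big(1-81S(D-1)\nu^2\big)^{-1/2}\le1+\delta^2.$$

Consequently, $\mathbb E\phi\le\mathbb E[\phi\Lambda]+\mathbb E|\Lambda-1|\le\alpha+\delta$.

This proves Eq. (C4). Set $c_0=\min\{\epsilon/4,\,\delta^2/(16e)\}$. The statement follows for $k\ge2$.

*Step 3: $k=1$.* If $\rho(1,L)\ge1$, then $r_1\le2\rho(1,L)$ and Eq. (C4) applies. Otherwise, $D\ge2$ and $\Delta\le2c_0$.

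Let $\omega$ be uniform on the unit sphere of $V'$, and put $v=\sqrt{D\Delta}\,\omega$. Given $v$, let $P_v$ be the distribution of

$$a+\max(\chi,2|v|)\,\omega+g^\perp.$$

Here $\chi\ge0$, $\chi^2$ is chi-squared with $D-1$ degrees of freedom, and $g^\perp$ is an independent standard normal vector in the orthogonal complement of $V'$ in $V$.

Take $Q_v=(1-\tau)P+\tau P_v$. For $t\le0$, $Q_v(\mathcal H)\ge(1-\tau)/2\ge\tau$. For $t>0$,

$$P_v(\mathcal H)\ge\mathbb P(u^Tg^\perp\ge-t)\ge\Phi(t),$$

and so $Q_v(\mathcal H)\ge\tau\Phi(-t)+\tau\Phi(t)=\tau$. Thus $Q_v$ is balanced.

The vector $a+\chi\omega+g^\perp$ has distribution $P$. Hence the total variation distance between $\mathbb E_vP_v$ and $P$ is at most

$$\mathbb P(\chi^2<4D\Delta)\le\mathbb P\big(\chi^2<16c_0(D-1)\big)\le(16ec_0)^{(D-1)/2}\le\delta,$$

by the Chernoff bound. In the mixture of Eq. (C3), at most one segment is drawn from $P_v$ with probability $\beta_1$, independently of $v$. Given this event, the data are within $\delta$ of $P^{\otimes S}$ in total variation. Therefore $\alpha\ge\beta_1(\mathbb E\phi-\delta)$.

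*Step 4: $k=0$.* Take any $v\in V_j$ with $|a_j+v|^2=D(A+\Delta)$, and put $Q_v=(1-\tau)P+\tau\delta_{a+v}$. Then $Q_v^{\otimes S}\ge\beta_0P^{\otimes S}$, so $\mathbb E\phi\le\alpha/\beta_0$ for every $\Delta$.

**Proof of statement 3.** Rescale as above, and apply Lemma 2 with $m=S$, $\lambda=\log(1/\alpha)$, and the same $\epsilon$. The mixture $\mathbb E_v\,\mathcal N(a+v,I)^{\otimes S}$ has likelihood ratio $\Lambda_S(S^{-1/2}\sum_sn_s)$ with respect to $P^{\otimes S}$. By Eq. (C2), this ratio is at least $e^{-\lambda/2}$ except on an event of probability at most $156\sqrt\epsilon\le\delta$. Hence $\mathbb E\phi\le\alpha e^{\lambda/2}+\delta=\sqrt\alpha+\delta$. ∎
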